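\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cl}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\st}{\quad{\rm s.t.}\quad}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On the exact measurement threshold of the $\ell_1/\ell_1$ solver\\ under adversarial sparse corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note determines how many Gaussian measurements make the $\ell_1/\ell_1$ solver instance optimal when an adversary corrupts a fraction $\eta$ of them. For $K$-sparse (or compressible) signals in $\Rbb^N$ with $N/K\to\infty$, and for every $0<\eta<\eta_0\approx0.239$, the answer is $(1+o(1))\,K\log(N/K)/\kappa_*(\eta)$. The constant $\kappa_*(\eta)$ solves a one-dimensional variational problem that balances a relative entropy against a quadratic transport cost. Above this threshold, we prove an error bound with explicit constants, uniform over signals and noises. Below it, some sparse signal is missed by the solver for every value of its parameter.
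\end{abstract}

\paragraph*{Conventions:} Bold symbols stand for vectors and matrices, $\|\cdot\|$ is the Euclidean norm, $\dist$ the Euclidean distance, $[D]=\{1,\dots,D\}$ and $t_+=\max(t,0)$. For a real $k\geq0$, $\cl H_k$ keeps the $\lfloor k\rfloor$ entries of largest modulus of a vector and cancels the others, and $\sigma_k(\bs u)=\|\bs u-\cl H_k\bs u\|_1$. We write $g$ for a $\cl N(0,1)$ variable and $\bs g$ for a standard Gaussian vector. The relative entropy is $D(\cdot\|\cdot)$, and $D(X)$ is that of the law of $X$ with respect to the standard Gaussian law of the same dimension. For a real random variable $Z$, $Q_Z$ is the nondecreasing quantile function of $|Z|$. Recall that $\|Q_X-Q_Z\|_{L^p(0,1)}\leq\|X-Z\|_{L^p}$ for $p\geq1$. We use three classical facts \cite{ledoux}, valid for any 1-Lipschitz function $F$ and any $s\geq0$:
\begin{gather}
{\rm Var}\,F(\bs g)\leq1,\qquad \Pb\big(F(\bs g)>\E F(\bs g)+s\big)\leq e^{-s^2/2},\tag{G1}\label{G1}\\
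|\E F(\bs X)-\E F(\bs g)|\leq\sqrt{2D(\bs X)},\tag{G2}\label{G2}\\
\Pb\big(F(\bs g)>t+s\big)\leq e^{-s^2/2}\,\Pb\big(F(\bs g)>t\big)\quad\text{if }\ \Pb\big(F(\bs g)>t\big)\leq\tfrac12.\tag{G3}\label{G3}
\end{gather}
The last one is Gaussian isoperimetry combined with $\Pb(g>a+s)\leq e^{-s^2/2}\,\Pb(g>a)$ for $a\geq0$.

\section{Introduction}

Suppose that a signal $\bs x\in\Rbb^N$ is sensed by a matrix $\bs\Phi\sim\cl N^{M\times N}(0,1)$ according to
\begin{equation}
\label{eq:model}
\bs y=\bs\Phi\bs x+\bs n,
\end{equation}
where both $\bs x$ and the noise $\bs n$ may depend on $\bs\Phi$, and where $\eta M$ entries of $\bs n$ may be arbitrarily large. We study the $\ell_1/\ell_1$ solver
\begin{equation}
\argmin_{\bs u\in\Rbb^N}\|\bs u\|_1\st\|\bs y-\bs\Phi\bs u\|_1\leq\epsilon,\tag{BPDN-$\ell_1$}
\end{equation}
together with its penalized form, which minimizes
$$
\cl E_\lambda(\bs u)=\tfrac1M\|\bs y-\bs\Phi\bs u\|_1+\tfrac{\lambda}{\sqrt K}\|\bs u\|_1 .
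$$

Building on \cite{plan,candes}, Jacques \cite{jacques} proved that the solutions of BPDN-$\ell_1$ with $\epsilon\geq\|\bs n\|_1$ obey
\begin{equation}
\label{eq:jacques}
\|\bs x^*-\bs x\|\leq8\,\frac{\epsilon}{M}+12\,e_0(K),\qquad e_0(K)=\sigma_K(\bs x)/\sqrt K,
\end{equation}
under two conditions that $\bs\Phi$ meets with high probability when $M\geq CK\log(2N/K)$. Bounds of this type now cover other fidelities and heavy-tailed matrices \cite{dlr}, but they grow with the amplitude of the corruptions. Li \cite{li} showed that a small unspecified fraction of corruptions can be removed exactly. The closest work to ours is by Karmalkar and Price \cite{kp}, who minimize $\|\bs y-\bs\Phi\bs u\|_1$ over an $\ell_1$ ball (see \cite{zhong} for a misspecified radius). They reach every fraction below
$$
\eta_0=\Pb\big(|g|>\sqrt{2\log2}\big)\approx0.239,
$$
the breakdown point of $\ell_1$ decoding found in \cite{dmt}. For large $N/K$, their theorem asks for $C(\eta_0-\eta)^{-4}K\log(N/K)$ measurements, with $C$ unspecified.

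Precise constants are available in neighboring problems. One is the recovery of a single pair $(\bs x,\bs n)$ chosen independently of $\bs\Phi$ \cite{foygel,zhang}. Another is uniform recovery without corruption, for which Donoho and Tanner \cite{dt} obtained the sufficient count $(2e+o(1))K\log(N/K)$. These analyses rest on the geometry of convex cones, whereas the measurement vectors that an adversary can hide form a nonconvex set.

Here we find the exact constant in the adversarial problem. For a real random variable $Z$, let
\begin{equation}
\label{eq:psi}
\psi(Z)=\int_0^{1-\eta}Q_Z-\int_{1-\eta}^1Q_Z ,
\end{equation}
so that $\psi(Z)\leq0$ when the top fraction $\eta$ of the values of $|Z|$ carries at least half of $\E|Z|$. The threshold is located at $M\sim K\log(N/K)/\kappa_*$, where
\begin{equation}
\label{eq:kappa}
\kappa_*=\kappa_*(\eta)=\inf\Big\{\max\big(D(X),\ \tfrac12\E(X-Z)^2\big)\ :\ \psi(Z)\leq0\Big\}
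\end{equation}
and $(X,Z)$ runs over the pairs of square integrable real random variables. Informally, the $K$ largest entries of an error vector select an atypical law $X$ for the measurements, at an entropy cost. Its small entries then move $X$ to $Z$, at a quadratic cost. Section~\ref{sec:upper} proves that no error vector does better than this, and Section~\ref{sec:lower} that such vectors exist.

\section{BPDN-$\ell_1$ instance optimality above the threshold}
\label{sec:upper}

Throughout, $0<\eta<\eta_0$. For $\kappa,w\geq0$, define
$$
G(\kappa,w)=\inf\big\{\psi(Z):\ D(X)\leq\kappa,\ \|X-Z\|_{L^2}\leq w\big\},\qquad\gamma(\kappa)=G(\kappa,\sqrt{2\kappa}).
$$
With $t_\eta$ given by $\Pb(|g|>t_\eta)=\eta$, we also set $\gamma_0=\psi(g)=\sqrt{2/\pi}\,(1-2e^{-t_\eta^2/2})>0$. Lemma~\ref{lem:G} below shows that $\gamma(\kappa)>0$ exactly when $\kappa<\kappa_*$, and that $\gamma(\kappa)\geq\gamma_0-2\sqrt{2\kappa}$. Our main result reads as follows.

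\begin{theorem}
\label{thm:main}
Let $0<\kappa<\kappa_*(\eta)$, $\gamma=\gamma(\kappa)$ and $0<\delta<\gamma$. There exist $C,c>0$ and $0<\lambda\leq\sqrt{2\kappa}+\delta$, depending only on $(\eta,\kappa,\delta)$, with the following property. If $1\leq K\leq N$ and
\begin{equation}
\label{eq:M}
M\geq\kappa^{-1}K\log(CN/K),
\end{equation}
then, with probability at least $1-Ce^{-cM}$, for all $\bs x\in\Rbb^N$, $\bs n\in\Rbb^M$ and $\epsilon\geq\|\bs n\|_1$, every solution $\bs x^*$ of BPDN-$\ell_1$ satisfies
\begin{equation}
\label{eq:main}
\|\bs x^*-\bs x\|\ \leq\ \frac1{\gamma-\delta}\Big(\frac{\epsilon-\|\bs n\|_1+2\sigma_{\eta M}(\bs n)}{M}+2\lambda\,e_0(K)\Big).
\end{equation}
On the same event, \eqref{eq:main} holds for every feasible $\bs x^*$ with $\|\bs x^*\|_1\leq\|\bs x\|_1$, and it holds without the term $\epsilon-\|\bs n\|_1$ for every minimizer $\bs x^*$ of $\cl E_\lambda$.
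\end{theorem}

The numerator $\epsilon-\|\bs n\|_1+2\sigma_{\eta M}(\bs n)$ never exceeds $2\epsilon$, and it vanishes for $\eta M$-sparse noise when $\epsilon=\|\bs n\|_1$. Minimizing $\cl E_\lambda$ removes such a noise without knowing its size.

For instance, take $\eta=0.01$, $\kappa=1/50$ and $\delta=1/200$, so that $\gamma_0\approx0.740$ and $\gamma-\delta>1/3$. Then $M\geq50K\log(CN/K)$ gives
$$
\|\bs x^*-\bs x\|\ \leq\ 3\,\frac{\epsilon-\|\bs n\|_1+2\sigma_{M/100}(\bs n)}{M}+\tfrac54\,e_0(K)\ \leq\ 6\,\frac\epsilon M+\tfrac54\,e_0(K),
$$
to be compared with \eqref{eq:jacques}.

Three lemmas prepare the proof. The first describes the function $G$.

\begin{lemma}
\label{lem:G}
The function $G$ is finite and convex on $[0,\infty)^2$, and nonincreasing in $\kappa$. For $w\leq w'$,
\begin{equation}
\label{eq:slopes}
\sqrt\eta\,(w'-w)\leq G(\kappa,w)-G(\kappa,w')\leq w'-w .
\end{equation}
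The function $\gamma$ is continuous and strictly decreasing, with $\gamma_0-2\sqrt{2\kappa}\leq\gamma(\kappa)\leq\gamma_0-\sqrt{2\eta\kappa}$. Its only zero is $\kappa_*$, and
\begin{equation}
\label{eq:kappa-bounds}
\frac{\gamma_0^2}{8}\leq\kappa_*\leq\min\Big(\frac{\gamma_0^2}{2\eta},\frac1{2e}\Big).
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eq:psi}, $|\psi(Z)-\psi(Z')|\leq\E|Z-Z'|$. For $t\geq0$, we have $t-|Q_Z-t|=\min(Q_Z,2t-Q_Z)$. Bounding this by $Q_Z$ on $(0,1-\eta)$ and by $2t-Q_Z$ on $(1-\eta,1)$ gives
\begin{equation}
\label{eq:psi-var}
\psi(Z)=\max_{t\geq0}\ \Big[(1-2\eta)t-\E\big||Z|-t\big|\Big],
\end{equation}
the maximum being reached at $t=Q_Z(1-\eta)$. By \eqref{G2} and \eqref{eq:psi-var}, $\psi(X)\geq\gamma_0-\sqrt{2D(X)}$. Hence $\gamma_0-\sqrt{2\kappa}-w\leq G(\kappa,w)\leq\gamma_0$.

Let $U$ be the distribution function of $|g|$ evaluated at $|g|$. Replacing $(X,Z)$ by the pair $\sign(g)\,(Q_X(U),Q_Z(U))$ preserves $\psi(Z)$ and does not increase $\|X-Z\|_{L^2}$. It symmetrizes the law of $X$, so it does not increase $D(X)$ either. We may thus restrict the infimum to $X=\varphi(g)$ and $Z=\chi(g)$, with $\varphi,\chi$ odd and nondecreasing. On this convex set of maps, $\psi(\chi(g))$ is affine in $\chi$ and $\|\varphi(g)-\chi(g)\|_{L^2}$ is convex. Moreover, $D(\varphi(g))$ is convex in $\varphi$, by McCann's displacement convexity of the Gaussian relative entropy \cite{mccann}. Therefore $G$ is convex.

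Adding $(w'-w)\eta^{-1/2}\sign(g)1_{\{|g|>t_\eta\}}$ to $\chi(g)$ proves the left inequality in \eqref{eq:slopes}. Replacing $Z$ by $X+\frac{w}{w'}(Z-X)$ proves the right one. The claims on $\gamma$ follow, and its zero coincides with \eqref{eq:kappa} by strict monotonicity. Finally, the pair $(X,Z)=(g/\sqrt e,0)$ has $D(X)=\frac12\E X^2=\frac1{2e}$.
\end{proof}

The counterpart of $\psi$ for a vector $\bs z\in\Rbb^M$ is
$$
\Psi(\bs z)=\tfrac1M\min_{\#B=\lfloor\eta M\rfloor}\big(\|\bs z_{B^c}\|_1-\|\bs z_B\|_1\big)=\tfrac1M\big(\sigma_{\eta M}(\bs z)-\|\cl H_{\eta M}\bs z\|_1\big).
$$
It is positively homogeneous and $M^{-1/2}$-Lipschitz. It exceeds the value of $\psi$ at the empirical law of $\bs z$ by an amount in $[0,2\|\bs z\|_\infty/M]$. The next lemma bounds its deviations by the conditioning argument of Csisz\'ar \cite{csiszar}.

\begin{lemma}
\label{lem:ld}
If $s<G(\kappa,w)$, then
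$\ \Pb\big(\exists\,\bs z\in\Rbb^M:\ \|\bs z-\bs g\|\leq w\sqrt M,\ \Psi(\bs z)\leq s\big)\leq e^{-\kappa M}$.
\end{lemma}

\begin{proof}
Assume that the probability is larger. Let $\bs X$ be $\bs g$ conditioned on this event, so that $D(\bs X)\leq\kappa M$. Let $\bs Z$ be a measurably chosen nearest point to $\bs X$ in the closed set $\{\Psi\leq s\}$, and let $I$ be an independent uniform index in $[M]$. Relative entropy is convex, and superadditive with respect to a product measure, so
$$
D(X_I)\leq\tfrac1M\textstyle\sum_iD(X_i)\leq\tfrac1MD(\bs X)\leq\kappa .
$$
Also, $\|X_I-Z_I\|_{L^2}\leq w$. For each $t\geq0$, \eqref{eq:psi-var} applied to the empirical law of $\bs Z$ gives $(1-2\eta)t-\frac1M\sum_i||Z_i|-t|\leq\Psi(\bs Z)\leq s$. Taking expectations and maximizing in $t$ yields $\psi(Z_I)\leq s$, a contradiction.
\end{proof}

The third lemma is the core of the argument. Consider a set whose Gaussian measure is just large enough for a union bound over $K$-sparse vectors. The lemma says that $\bs\Phi$ sends \emph{every} unit vector near this set, at a distance governed by the $\ell_1$ norm of its tail. As in the generalized random energy model \cite{derrida}, the union bound is taken over all the initial segments of a multilevel decomposition.

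\begin{lemma}
\label{lem:chain}
Let $1\leq K\leq N$, $0<\rho\leq\frac12$ and $\ell>0$ be such that $q:=90\rho^{-2}\frac NKe^{-(1-\rho)\ell}\leq\frac12$. Let $\cl G\subset\Rbb^M$ be a Borel set with $\Pb(\bs g\notin\cl G)\leq e^{-K\ell}$. Then, with probability at least $1-4q^K$, every unit vector $\bs h\in\Rbb^N$ satisfies, with $\tau=\sigma_K(\bs h)/\sqrt K$,
$$
\dist(\bs\Phi\bs h,\cl G)\ \leq\ \sqrt{2K\ell}\,(\tau+2\rho)+3\sqrt{\rho(1+\tau)M}+4 .
$$
\end{lemma}

\begin{proof}
Put $F=\dist(\cdot,\cl G)$ and $\alpha=\rho/\sqrt K$.

\medskip\noindent\emph{Step 1: chains.}
A \emph{chain} is a sequence $(\bs u_0,\dots,\bs u_p)$, $p\geq0$, of disjointly supported vectors of $\alpha\mathbb Z^N$ such that:
\begin{itemize}
\item $\bs u_0$ is $K$-sparse and $\|\bs u_0+\dots+\bs u_p\|\leq1$;
\item for $j\geq1$, $\bs u_j$ has $k_j\geq1$ nonzero entries, all of modulus $\alpha_j$, with $\alpha_1>\dots>\alpha_p$;
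\item its \emph{size} $k=K+k_1+\dots+k_p$ is at most $N$.
\end{itemize}
A chain is determined by its sum and by the support of $\bs u_0$. For size $k$, the sum is supported in one of $\binom Nk\leq(eN/K)^k$ sets of cardinality $k$. Once divided by $\alpha$, it is an integer vector of $\ell_1$ norm at most $\sqrt k/\alpha\leq k/\rho$. The number of such vectors in $\mathbb Z^k$ is at most $e^k(\sum_{m\in\mathbb Z}e^{-\rho|m|})^k\leq(3e/\rho)^k$. Counting $2^k$ choices for the support of $\bs u_0$, there are at most
\begin{equation}
\label{eq:count}
\big(6e^2N/(\rho K)\big)^k
\end{equation}
chains of size $k$.

\medskip\noindent\emph{Step 2: one chain.}
Fix a chain. Let $\bs v_j=\bs u_0+\dots+\bs u_j$ and $r_j=(1-\|\bs v_j\|^2)^{1/2}$, and set
$$
Y_j=\E_{\bs g}\,F(\bs\Phi\bs v_j+r_j\bs g),
$$
with $\bs g$ independent of $\bs\Phi$. This variable involves only the initial segment $(\bs u_0,\dots,\bs u_j)$. The vectors $\bs\Phi\bs u_j$ are independent. So, for $j\geq1$ and given the past $\bs\Phi\bs u_0,\dots,\bs\Phi\bs u_{j-1}$, the variable $Y_j$ is a $\|\bs u_j\|$-Lipschitz function of a standard Gaussian vector, with mean $Y_{j-1}$.

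If $Y_j\geq2$, then \eqref{G1} and Chebyshev's inequality show that $F(\bs\Phi\bs v_j+r_j\bs g)>0$ with conditional probability at least $\frac34$. Since $\bs\Phi\bs v_j+r_j\bs g$ is standard Gaussian,
\begin{equation}
\label{eq:level}
\Pb(Y_j\geq2)\leq2e^{-K\ell},\qquad0\leq j\leq p .
\end{equation}

For $J\in[p]$, consider the crossing event $A_J=\{Y_{J-1}<2\leq Y_J\}$ and define
$$
\Delta_J=(Y_J-4)_+,\qquad\Delta_j=(Y_j-Y_{j-1})_+\ \ (j>J),\qquad\xi_j=\frac{\Delta_j^2}{2\|\bs u_j\|^2}\ \ (j\geq J).
$$
Given a past with $Y_{J-1}<2$, the event $Y_J>4$ has probability at most $\frac14$. Thus \eqref{G3} applies, and $\Pb(A_J,\ \xi_J>t)\leq e^{-t}\,\Pb(A_J)$ for all $t\geq0$. For $j>J$, \eqref{G1} bounds the probability of $\xi_j>t$ given the past by $e^{-t}$. A nonnegative variable $\xi$ with this tail satisfies $\E e^{(1-\rho)\xi}\leq1/\rho$. Successive conditioning and \eqref{eq:level} then give
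\begin{equation}
\label{eq:mgf}
\E\Big[1_{A_J}\exp\Big((1-\rho)\sum_{j=J}^p\xi_j\Big)\Big]\leq2\rho^{-p}e^{-K\ell}.
\end{equation}

Call the chain \emph{bad} if $p=0$ and $Y_0\geq2$, or if, for some $J\in[p]$, $A_J$ occurs and $\sum_{j=J}^p\xi_j>\ell(k-K)$. By \eqref{eq:level}, \eqref{eq:mgf}, Markov's inequality and $2p\leq2^k$, a chain of size $k$ is bad with probability at most $(2/\rho)^ke^{-(1-\rho)\ell k}$. In view of \eqref{eq:count} and $12e^2<90$, the probability that a bad chain exists is at most $\sum_{k\geq K}q^k\leq2q^K$.

\medskip\noindent\emph{Step 3: all chains.}
Assume that no chain is bad. We claim that every chain satisfies
\begin{equation}
\label{eq:Yp}
Y_p\leq4+\sqrt{2\ell}\,\sum_{j=1}^p\|\bs u_j\|_1 .
\end{equation}
This is clear if $Y_p<2$. Otherwise, let $J$ be the first index with $Y_J\geq2$. The initial segments of a chain are chains, so $J\geq1$ and $A_J$ occurs. For the same reason, with $\xi_j=0$ for $j<J$,
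$$
\sum_{j=1}^{m}\xi_j\leq\ell\sum_{j=1}^{m}k_j\qquad\text{for all }m\in[p].
$$
As the $\alpha_j$ decrease, summation by parts gives $\sum_j\alpha_j\xi_j\leq\ell\sum_j\alpha_jk_j$. By the Cauchy--Schwarz inequality,
$$
Y_p-4\leq\sum_{j=J}^p\Delta_j=\sum_{j=1}^p\alpha_j\sqrt{2k_j\xi_j}\leq\Big(2\sum_{j=1}^p\alpha_jk_j\Big)^{1/2}\Big(\sum_{j=1}^p\alpha_j\xi_j\Big)^{1/2}\leq\sqrt{2\ell}\,\sum_{j=1}^p\alpha_jk_j,
$$
which is \eqref{eq:Yp}.

\medskip\noindent\emph{Step 4: rounding.}
By \eqref{G1}, outside an event of probability at most $\sum_{k\geq K}(2eN/K)^ke^{-k\ell}\leq2q^K$, every $\bs s\in\{0,\pm1\}^N$ with $k\geq K$ nonzero entries satisfies
\begin{equation}
\label{eq:signs}
\|\bs\Phi\bs s\|\leq\sqrt{kM}+k\sqrt{2\ell}.
\end{equation}
We now work on the event where both \eqref{eq:Yp} and \eqref{eq:signs} always hold.

Let $\bs h$ be a unit vector, and let $T$ index its $K$ largest entries in modulus. Write $\bs h=\bs h'+\bs h''$, where $\bs h'$ is obtained by rounding each entry toward zero onto $\alpha\mathbb Z$. Then
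$$
\|\bs h''\|_\infty\leq\alpha,\qquad\|\bs h'_{T^c}\|_1+\|\bs h''_{T^c}\|_1=\tau\sqrt K,\qquad1-\|\bs h'\|^2\leq2\alpha\|\bs h\|_1\leq2\rho(1+\tau).
$$
The part of $\bs h'$ on $T$, followed by its parts on the nonzero level sets of $|h'_i|$ in $T^c$ in decreasing order, is a chain with sum $\bs h'$. As $F$ is 1-Lipschitz, \eqref{eq:Yp} yields
\begin{equation}
\label{eq:hprime}
F(\bs\Phi\bs h')\leq Y_p+r_p\sqrt M\leq4+\sqrt{2\ell}\,\|\bs h'_{T^c}\|_1+\sqrt{2\rho(1+\tau)M}.
\end{equation}

Next, let $k=K+\lceil\|\bs h''_{T^c}\|_1/\alpha\rceil$, which lies between $K$ and $N$. The vector $\bs h''/\alpha$ has $\ell_\infty$ norm at most 1 and $\ell_1$ norm at most $k$. It is therefore a convex combination of vectors of $\{0,\pm1\}^N$ with exactly $k$ nonzero entries. Since $\alpha k\leq\|\bs h''_{T^c}\|_1+2\rho\sqrt K\leq(1+\tau)\sqrt K$, \eqref{eq:signs} gives
$$
\|\bs\Phi\bs h''\|\leq\sqrt{\rho(1+\tau)M}+\sqrt{2\ell}\,\big(\|\bs h''_{T^c}\|_1+2\rho\sqrt K\big).
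$$
Adding this to \eqref{eq:hprime} ends the proof.
\end{proof}

\paragraph*{Remarks on $\kappa_*$:} These remarks are not needed for the proofs.

(i) Since $d\gamma_0/d\eta=-2t_\eta$, \eqref{eq:kappa-bounds} shows that $1/\kappa_*$ has the exact order $(\eta_0-\eta)^{-2}$ as $\eta\to\eta_0$, against the power $-4$ in \cite{kp}.

(ii) At the other end, $1/\kappa_*\to2e$ as $\eta\to0$, which is the constant of \cite{dt}. Indeed, suppose that $\kappa_*\leq\kappa$ along a sequence $\eta\to0$. There are then pairs with $D(X)\leq\kappa$, $\E(X-Z)^2\leq2\kappa$ and $\psi(Z)\leq o(1)$. They are bounded in $L^2$, so $\E|Z|\leq\psi(Z)+2\sqrt\eta\,\|Z\|_{L^2}\leq o(1)$. Hence $\E\min(X^2,R)\leq2\kappa+o(1)$ for each fixed $R$. The Gibbs variational principle gives
$$
e\kappa+o(1)\geq D(X)+\tfrac{e-1}2\,\E\min(X^2,R)\geq-\log\E\,e^{-\frac{e-1}2\min(g^2,R)}.
$$
The right side tends to $\frac12$ as $R\to\infty$, so $\kappa\geq\frac1{2e}$.

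(iii) Between the two ends, $\kappa_*$ can be computed as the zero of
$$
\gamma(\kappa)=\sup_{t\geq0,\ a,b>0}\Big\{(1-2\eta)t-(a+b)\kappa-a\log\E\exp\Big(\tfrac1a\max_{z\in\Rbb}\big[\,||z|-t|-\tfrac b2(z-g)^2\big]\Big)\Big\}.
$$
To see this, note that the bracket in \eqref{eq:psi-var} is concave in $t$ and affine in the law of $(X,Z)$. The admissible laws form a convex set, on which the optimal $t\leq\|Z\|_{L^2}/\sqrt\eta$ stays bounded. The minimax theorem thus exchanges the infimum with the maximum in $t$. Lagrange duality (the pair $X=Z=g$ is strictly feasible) and the Gibbs principle then give the formula.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that, for a suitable $\lambda$ and with the announced probability,
\begin{equation}
\label{eq:key}
\Psi(\bs\Phi\bs h)+\lambda\,\frac{\sigma_K(\bs h)}{\sqrt K}\ \geq\ (\gamma-\delta+\lambda)\|\bs h\|\qquad\text{for all }\bs h\in\Rbb^N .
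\end{equation}
Let $w_0=\sqrt{2\kappa}<1$, and let $(-a,-b)$ be a subgradient of $G$ at $(\kappa,w_0)$. By Lemma~\ref{lem:G}, $a\geq0$ and $0\leq b\leq1$. With $\beta=bw_0$,
$$
G(\kappa',w)\geq\gamma+\beta-a(\kappa'-\kappa)-bw\qquad\text{for all }\kappa',w\geq0 .
$$
We choose $\lambda=\beta+\delta/2$ and $\theta=\delta/(18(1+a))$. By enlarging $C$, we may assume that $M$ exceeds any given function of $\theta$, since the probability bound is otherwise void.

For each integer $j\geq1$, the number $s_j=\gamma+\beta-\theta-j\theta(b+a\theta)$ is smaller than $G(\kappa+j\theta^2,j\theta)$. Let $\cl G$ be the set of $\bs z\in\Rbb^M$ such that, for every $j\geq1$, $\Psi>s_j$ on the closed ball of center $\bs z$ and radius $j\theta\sqrt M$. By Lemma~\ref{lem:ld},
$$
\Pb(\bs g\notin\cl G)\leq\sum_{j\geq1}e^{-(\kappa+j\theta^2)M}\leq e^{-K\ell},\qquad\ell:=(\kappa+\theta^2/2)\,M/K .
$$
If $\dist(\bs z,\cl G)=w\sqrt M$, the choice $j=\lfloor w/\theta\rfloor+1$ shows that
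\begin{equation}
\label{eq:Psi-dist}
\Psi(\bs z)\geq\gamma+\beta-\theta-(b+a\theta)(w+\theta).
\end{equation}

We apply Lemma~\ref{lem:chain} with $\rho=\theta^2/4$. As $\kappa+\theta^2/2\leq1$, we have $(1-\rho)\ell\geq(\kappa+\theta^2/4)M/K$. For $C\geq180\rho^{-2}$, \eqref{eq:M} then gives $q\leq\frac12e^{-\theta^2M/(4K)}$. So, with probability at least $1-2e^{-\theta^2M/4}$, every unit vector $\bs h$ satisfies
$$
\frac{\dist(\bs\Phi\bs h,\cl G)}{\sqrt M}\leq\sqrt{2\kappa+\theta^2}\,\Big(\tau+\frac{\theta^2}2\Big)+\frac{3\theta}2\sqrt{1+\tau}+\frac4{\sqrt M}\leq w_0\tau+7\theta(1+\tau),
$$
where $\tau=\sigma_K(\bs h)/\sqrt K$ and we used $M\geq\theta^{-2}$. Inserting this in \eqref{eq:Psi-dist},
$$
\Psi(\bs\Phi\bs h)\geq\gamma+\beta-\beta\tau-9(1+a)\theta(1+\tau)=\gamma-\delta+\lambda-\lambda\tau .
$$
By homogeneity, this is \eqref{eq:key}.

The rest is the usual null space argument. Take any $\bs x^*\in\Rbb^N$ and put $\bs h=\bs x^*-\bs x$. We split $[N]$ along the $K$ largest entries of $\bs x$, and $[M]$ along the $\lfloor\eta M\rfloor$ largest entries of $\bs n$. The triangle inequality on each part gives
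\begin{align*}
\|\bs x^*\|_1-\|\bs x\|_1&\geq\sigma_K(\bs h)-\sqrt K\,\|\bs h\|-2\sigma_K(\bs x),\\
\|\bs y-\bs\Phi\bs x^*\|_1-\|\bs n\|_1&\geq M\Psi(\bs\Phi\bs h)-2\sigma_{\eta M}(\bs n).
\end{align*}
Adding these inequalities with weights $\lambda/\sqrt K$ and $1/M$, and using \eqref{eq:key}, we obtain
$$
(\gamma-\delta)\|\bs h\|\leq\cl E_\lambda(\bs x^*)-\cl E_\lambda(\bs x)+\frac{2\sigma_{\eta M}(\bs n)}M+2\lambda\,e_0(K).
$$
If $\bs x^*$ minimizes $\cl E_\lambda$, then $\cl E_\lambda(\bs x^*)-\cl E_\lambda(\bs x)\leq0$. If $\bs x^*$ is feasible and $\|\bs x^*\|_1\leq\|\bs x\|_1$, this difference is at most $(\epsilon-\|\bs n\|_1)/M$. The second case contains the solutions of BPDN-$\ell_1$, because $\bs x$ is feasible.
\end{proof}

\section{BPDN-$\ell_1$ failure below the threshold}
\label{sec:lower}

The following converse shows that $\kappa_*$ cannot be replaced by a larger number in Theorem~\ref{thm:main}.

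\begin{theorem}
\label{thm:converse}
Fix $\kappa>0$ and $s>\gamma(\kappa)$. Let $M\to\infty$ and $N/K\to\infty$ with
$$
M\leq\kappa^{-1}K\log(N/K).
$$
With probability tending to one, there exist a $K$-sparse unit vector $\bs x$, an $\eta M$-sparse noise $\bs n$ and a vector $\bs v$ such that, with $\bs y$ as in \eqref{eq:model},
$$
\|\bs v-\bs x\|\geq1,\qquad\|\bs v\|_1<\|\bs x\|_1,\qquad\|\bs y-\bs\Phi\bs v\|_1\leq\|\bs n\|_1+sM .
$$
In particular, if $\kappa>\kappa_*(\eta)$, one can take $s<0$. Then $\bs x$ solves BPDN-$\ell_1$ for no $\epsilon$, minimizes $\cl E_\lambda$ for no $\lambda\geq0$, and minimizes $\|\bs y-\bs\Phi\bs u\|_1$ over no centered $\ell_1$ ball.
\end{theorem}

We first show that every law with entropy below $\kappa$ is nearly realized by the measurements of some sparse vector. For quadratic statistics and fixed $K$, sharp results of this kind appear in \cite{dong}. Our proof plants a solution, in the spirit of \cite{mnsz}, and then boosts a subexponential probability by concentration, as in \cite{frieze}.

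\begin{lemma}
\label{lem:plant}
Let $(X,Z)$ satisfy $D(X)<\kappa$, $\|X-Z\|_{L^2}<w$ and $\psi(Z)<s'$, and let $\cl C=\{\bs z\in\Rbb^M:\Psi(\bs z)\leq s'\}$. Assume that $L:=\log(N/K)\to\infty$ and $KL/M\to\kappa$. With probability tending to one, some vector $\bs u$ with exactly $K$ nonzero entries, all equal to $K^{-1/2}$ and located in $[\lfloor N/2\rfloor]$, satisfies $\dist(\bs\Phi\bs u,\cl C)\leq w\sqrt M$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $X$ with respect to $\cl N(0,1)$, and consider the densities proportional to $\min(f,R)+1/R$. By dominated convergence, as $R\to\infty$, their relative entropies tend to $D(X)$, and the corresponding laws tend to that of $X$ in quadratic Wasserstein distance. After recoupling with $Z$, we may therefore assume that $|\log f|\leq B$ for a constant $B$.

Form $K$ disjoint groups of $m=\lfloor N/(2K)\rfloor$ indices in $[\lfloor N/2\rfloor]$. Each $\pi\in[m]^K$ selects one index per group, and $\bs u_\pi$ denotes the vector equal to $K^{-1/2}$ on these indices and to zero elsewhere. With $\Pb$ the law of $\bs\Phi$, define
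$$
W_\pi=\prod_{i=1}^Mf\big((\bs\Phi\bs u_\pi)_i\big),\qquad W=m^{-K}\sum_\pi W_\pi,\qquad d\Qb_\pi=W_\pi\,d\Pb,\qquad d\Qb=W\,d\Pb .
$$

We claim that $D(\Qb\|\Pb)=o(M)$. By symmetry, $D(\Qb\|\Pb)=\E_{\Qb_\pi}\log W$ for any fixed $\pi$. Let $\bs\varphi_1,\dots,\bs\varphi_K$ be the columns selected by $\pi$. Under $\Qb_\pi$, the other columns are still independent standard Gaussian vectors, independent of these. The rows of $(\bs\varphi_1,\dots,\bs\varphi_K)$ are i.i.d., each with an exchangeable law. For $I\subset[K]$, put
$$
V_I=\sum_{i=1}^M\log\E_g\,f\Big(K^{-1/2}\sum_{j\in I}(\bs\varphi_j)_i+\sqrt{1-\#I/K}\;g\Big).
$$
If $\pi'$ agrees with $\pi$ exactly on $I$, the conditional mean of $W_{\pi'}$ given $\bs\varphi_1,\dots,\bs\varphi_K$ is $e^{V_I}$. The proportion of such $\pi'$ is at most $m^{-\#I}$. By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
D(\Qb\|\Pb)\leq\E_{\Qb_\pi}\log\sum_{I\subset[K]}m^{-\#I}e^{V_I}\leq K\log2+\E_{\Qb_\pi}\max_I\,\big(V_I-\#I\log m\big).
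\end{equation}

Each summand of $V_I$ is the log-density, with respect to the Gaussian law, of the entries of one row indexed by $I$. Thus $\E_{\Qb_\pi}V_I=Md_{\#I}$, where $d_j$ is the relative entropy of $j$ entries of a row, with $d_0=0$ and $d_K=D(X)$. The increment $d_{j+1}-d_j$ is the conditional relative entropy of one entry given $j$ others. It is nondecreasing in $j$, by exchangeability and convexity. This gives Han's inequality $d_j\leq jD(X)/K$. Since $D(X)<\kappa$ and $\log m\sim L$, we eventually have $\E_{\Qb_\pi}V_I\leq\#I\log m$ for all $I$.

Each $V_I$ is a sum of $M$ independent terms in $[-B,B]$. Hoeffding's lemma and the maximal inequality for $2^K$ subgaussian variables therefore turn \eqref{eq:jensen} into
$$
D(\Qb\|\Pb)\leq K\log2+B\sqrt{2MK\log2}.
$$
This is $o(M)$ because $K/M\to0$, and the claim is proved.

Now let $\Lambda=\min_\pi\dist(\bs\Phi\bs u_\pi,\cl C)$. Choose $w'$ with $\|X-Z\|_{L^2}<w'<w$, and let $A=\{\Lambda\leq w'\sqrt M\}$. Under $\Qb_\pi$, the vector $\bs\Phi\bs u_\pi$ is distributed as $\bs X=(X_i)_{i\leq M}$, where $(X_i,Z_i)$ are independent copies of $(X,Z)$. By the law of large numbers, $\|\bs X-\bs Z\|/\sqrt M\to\|X-Z\|_{L^2}$, the empirical quantile function of the $|Z_i|$ tends to $Q_Z$ in $L^1$, and $\|\bs Z\|_\infty/M\to0$. Hence $\Psi(\bs Z)\to\psi(Z)$ and $\Qb(A)\to1$.

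The inequality $D(\Qb\|\Pb)\geq\Qb(A)\log(1/\Pb(A))-\log2$ now gives $\Pb(A)\geq e^{-o(M)}$. Since $\Lambda$ is a 1-Lipschitz function of the entries of $\bs\Phi$, \eqref{G1} applied to $-\Lambda$ gives $\E_{\Pb}\Lambda\leq(w'+o(1))\sqrt M$. Applied to $\Lambda$, it then gives $\Pb(\Lambda>w\sqrt M)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We begin by reducing to the setting of Lemma~\ref{lem:plant}. Let $K'\leq K$ be the least positive integer with $K'\log(N/K')\geq\kappa M$, and let $N'=\lceil K'e^{\kappa M/K'}\rceil\leq N$. Either $K'=1$ or $\kappa M>(K'-1)\log(N/K)$, so $M/K'\to\infty$. It is enough to work with sparsity $K'$ and the first $N'$ columns. We may thus assume that $L=\log(N/K)\to\infty$ and $KL/M\to\kappa$.

Fix $s'$ with $\gamma(\kappa)<s'<s$. As $G$ is continuous at $(\kappa,\sqrt{2\kappa})$, the hypotheses of Lemma~\ref{lem:plant} hold for some pair $(X,Z)$ and some $w<\sqrt{2\kappa}$. With probability tending to one, the lemma provides $\bs u$ and a vector $\bs d$, both functions of the first $\lfloor N/2\rfloor$ columns, such that
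$$
\|\bs d\|\leq w\sqrt M,\qquad\Psi(\bs\Phi\bs u+\bs d)\leq s' .
$$
We condition on these columns and use the others to approximate $\bs d$. This is a one-direction form of Gluskin's estimate for Gaussian polytopes \cite{gluskin}.

If $\bs d=\bs0$, take $\bs v=\bs0$. Otherwise, select among the remaining columns the $k=\lceil KL\rceil$ having the largest scalar products with $\bs d/\|\bs d\|$, and call $\mu$ the average of these $k$ products. For fixed $0<t<1$, the number of products above $t\sqrt{2L}$ is binomial with mean $Ke^{(1-t^2)L-o(L)}\gg k$. Hence $\mu\geq(1-o(1))\sqrt{2L}$ with probability tending to one. Let $\bs v$ be equal to $\|\bs d\|/(k\mu)$ on the selected indices and to zero elsewhere. Then, eventually,
$$
\|\bs v\|_1=\frac{\|\bs d\|}\mu\leq(1+o(1))\,\frac{w}{\sqrt{2\kappa}}\,\sqrt K<\sqrt K .
$$
The component of $\bs\Phi\bs v$ along $\bs d$ is exactly $\bs d$. The components of the columns orthogonal to $\bs d$ are independent of $\bs v$, so the conditional mean of $\|\bs\Phi\bs v-\bs d\|^2$ is at most $M\|\bs v\|_1^2/k\leq M/L$.

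Consequently, with probability tending to one, $\bs h=\bs u+\bs v$ satisfies $\Psi(\bs\Phi\bs h)\leq s'+o(1)\leq s$. Set $\bs x=-\bs u$ and $\bs n=\cl H_{\eta M}(\bs\Phi\bs h)$. Then $\|\bs x\|_1=\sqrt K>\|\bs v\|_1$, and $\|\bs v-\bs x\|\geq1$ because $\bs u$ and $\bs v$ have disjoint supports. Finally,
\[
\|\bs y-\bs\Phi\bs v\|_1=\|\bs n-\bs\Phi\bs h\|_1=\|\bs n\|_1+M\Psi(\bs\Phi\bs h)\leq\|\bs n\|_1+sM .\qedhere
\]
\end{proof}

\paragraph*{Remarks on sharpness:} For $\kappa<\kappa_*$, take $\epsilon=\|\bs n\|_1+sM$ in Theorem~\ref{thm:converse}, with $s$ close to $\gamma(\kappa)$. It follows that the factor $1/\gamma(\kappa)$ in \eqref{eq:main} is asymptotically the best possible for the feasible vectors whose $\ell_1$ norm is at most $\|\bs x\|_1$.

For the solutions of BPDN-$\ell_1$ themselves, we only know that the best factor lies between $1/\gamma_0$ and $1/\gamma(\kappa)$, two values that merge as $\kappa\to0$. The lower one comes from a fixed sparse unit vector $\bs x$ with $\bs n=-\cl H_{\eta M}(\bs\Phi\bs x)$ and $\epsilon=\|\bs y\|_1$, for which $\bs x^*=\bs0$ and $(\epsilon-\|\bs n\|_1)/M\to\gamma_0$. The converse concerns the $\ell_1/\ell_1$ programs, not arbitrary decoders. When $K$ is proportional to $N$, Theorem~\ref{thm:main} still applies, but we do not claim that \eqref{eq:M} is sharp.

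\begin{thebibliography}{99}

\bibitem{ledoux}
M.~Ledoux,
\newblock {\em The Concentration of Measure Phenomenon},
\newblock American Mathematical Society, 2001.

\bibitem{plan}
Y.~Plan and R.~Vershynin,
\newblock ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,''
\newblock {\em IEEE Trans. Inform. Theory}, vol. 59, pp. 482--494, 2013.

\bibitem{candes}
E.~Cand\`es,
\newblock ``The restricted isometry property and its implications for compressed sensing,''
\newblock {\em C. R. Acad. Sci. Paris, Ser. I}, vol. 346, pp. 589--592, 2008.

\bibitem{jacques}
L.~Jacques,
\newblock ``On the optimality of a $\ell_1/\ell_1$ solver for sparse signal recovery from sparsely corrupted compressive measurements,''
\newblock arXiv:1303.5097, 2013.

\bibitem{dlr}
S.~Dirksen, G.~Lecu\'e, and H.~Rauhut,
\newblock ``On the gap between restricted isometry properties and sparse recovery conditions,''
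\newblock {\em IEEE Trans. Inform. Theory}, vol. 64, pp. 5478--5487, 2018.

\bibitem{li}
X.~Li,
\newblock ``Compressed sensing and matrix completion with constant proportion of corruptions,''
\newblock {\em Constr. Approx.}, vol. 37, pp. 73--99, 2013.

\bibitem{kp}
S.~Karmalkar and E.~Price,
\newblock ``Compressed sensing with adversarial sparse noise via L1 regression,''
\newblock in {\em Symposium on Simplicity in Algorithms}, 2019, arXiv:1809.08055.

\bibitem{zhong}
Y.~Zhong and Y.~Shen,
\newblock ``Stability of constrained optimization models for structured signal recovery,''
\newblock arXiv:2601.04849, 2026.

\bibitem{dmt}
C.~Dwork, F.~McSherry, and K.~Talwar,
\newblock ``The price of privacy and the limits of LP decoding,''
\newblock in {\em ACM Symposium on Theory of Computing}, 2007, pp. 85--94.

\bibitem{foygel}
R.~Foygel and L.~Mackey,
\newblock ``Corrupted sensing: Novel guarantees for separating structured signals,''
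\newblock {\em IEEE Trans. Inform. Theory}, vol. 60, pp. 1223--1247, 2014.

\bibitem{zhang}
H.~Zhang, Y.~Liu, and H.~Lei,
\newblock ``On the phase transition of corrupted sensing,''
\newblock arXiv:1705.07539, 2017.

\bibitem{dt}
D.~L. Donoho and J.~Tanner,
\newblock ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,''
\newblock {\em J. Amer. Math. Soc.}, vol. 22, pp. 1--53, 2009.

\bibitem{mccann}
R.~J. McCann,
\newblock ``A convexity principle for interacting gases,''
\newblock {\em Adv. Math.}, vol. 128, pp. 153--179, 1997.

\bibitem{csiszar}
I.~Csisz\'ar,
\newblock ``Sanov property, generalized $I$-projection and a conditional limit theorem,''
\newblock {\em Ann. Probab.}, vol. 12, pp. 768--793, 1984.

\bibitem{derrida}
B.~Derrida,
\newblock ``A generalization of the random energy model which includes correlations between energies,''
\newblock {\em J. Physique Lett.}, vol. 46, pp. 401--407, 1985.

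\bibitem{dong}
Z.~Dong, T.~Jiang, T.~Pham, and J.~Yao,
\newblock ``Extreme principal minors of Wishart and deformed GOE matrices,''
\newblock arXiv:2608.13154, 2026.

\bibitem{mnsz}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik,
\newblock ``A second moment proof of the spread lemma,''
\newblock arXiv preprint, 2022.

\bibitem{frieze}
A.~M. Frieze,
\newblock ``On the independence number of random graphs,''
\newblock {\em Discrete Math.}, vol. 81, pp. 171--175, 1990.

\bibitem{gluskin}
E.~D. Gluskin,
\newblock ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,''
\newblock {\em Math. USSR Sb.}, vol. 64, pp. 85--96, 1989.

\end{thebibliography}

\end{document}
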